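\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Piac}{\Pi_M^{\mathrm{ac}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bary}{bar}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{How Far from Optimal Is a Finitely Optimal Martingale Coupling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monotonicity principle for martingale optimal transport on the line asserts that a coupling is optimal if no rerouting of finitely many paths improves it. Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMP} proved it for costs $c(x,y)$ that are measurable in $x$ and continuous in $y$. We ask what finite optimality guarantees without any continuity.

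We show that the cost of a finitely optimal coupling always lies in the lowest quarter of the interval of model-independent prices. The constant $1/4$ is sharp, already for lower semicontinuous costs with three values. We also prove the monotonicity principle under upper semicontinuity in either one of the two variables, and we characterise the marginals for which it holds for all Borel costs.
\end{abstract}

\section{Introduction}

\subsection{Overview}

In classical optimal transport, optimality can be tested on finitely many points at a time, and the regularity of the cost plays no role in this. A cyclically monotone plan of finite cost is optimal for every Borel cost with values in $[0,\infty)$, see \cite{BGMS}.

The counterpart of cyclical monotonicity in martingale optimal transport (MOT) is finite optimality. It was introduced by Beiglb\"ock and Juillet \cite{BJ}, who showed that it is necessary for Borel costs and sufficient for bounded continuous costs. Griessler \cite{Gr} extended sufficiency to jointly upper semicontinuous costs. Beiglb\"ock, Jourdain, Margheriti and Pammer \cite[Corollaries 1.10 and 3.4]{BJMP} then deduced from their stability theorem for weak MOT that the cost needs no regularity at all in the starting point $x$, provided that it is continuous in the end point $y$.

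This one-sided hypothesis suggests our question: \emph{what does finite optimality say about the cost of a martingale coupling when continuity in $y$ is dropped as well?} The classical theory would lead one to expect optimality. In fact a finitely optimal coupling can miss the optimum by any fraction less than one quarter of the range of prices, and it never misses it by more than one quarter.

The reason is that finite optimality produces dual potentials which need not be measurable. The potential attached to a point $x$ is an affine function of $y$, hence a point of a plane. Measure theory locates it only up to a convex subset of this plane, and the loss of optimality is governed by the asymmetry of that set. The worst case is a triangle, and it can be realised by a construction of Banach--Tarski type. In classical transport the corresponding set is an interval, which is always symmetric.

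\subsection{Framework and main result}

Let $\mu\le_c\nu$ be probability measures on $\R$ with finite first moments, in the convex order. We write $\Pi(\mu,\nu)$ for the set of their couplings. The disintegrations of $\pi\in\Pi(\mu,\nu)$ with respect to the first and the second coordinate are denoted by $\pi_x$ and $\pi^y$. The set $\Pi_M(\mu,\nu)$ of martingale couplings consists of those $\pi$ for which the barycentre $\bary(\pi_x)$ equals $x$ for $\mu$-almost every $x$.

We call a cost $c\colon\R^2\to\R$ \emph{admissible} if it is Borel and
\begin{equation}\label{eq:adm}
|c(x,y)|\le a(x)+b(y)
\end{equation}
for some Borel functions $a,b\colon\R\to[0,\infty]$ with $\mu(a)+\nu(b)<\infty$. The model-independent prices of the payoff $c$ form an interval with endpoints
\[
V_-=\inf_{\rho\in\Pi_M(\mu,\nu)}\rho(c),\qquad V_+=\sup_{\rho\in\Pi_M(\mu,\nu)}\rho(c).
\]
A martingale coupling $\pi$ is optimal if $\pi(c)=V_-$.

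\begin{definition}[Finite optimality, \cite{BJ,Gr}]
A \emph{competitor} of a finitely supported probability measure $\gamma$ on $\R^2$ is a probability measure $\gamma'$ with the same two marginals and with $\bary(\gamma'_x)=\bary(\gamma_x)$ at each atom $x$ of the first marginal. A Borel set $\Gamma\subset\R^2$ is \emph{finitely optimal} if $\gamma(c)\le\gamma'(c)$ whenever $\gamma$ is finitely supported in $\Gamma$ and $\gamma'$ is a competitor of $\gamma$. A martingale coupling is finitely optimal if it is concentrated on such a set.
\end{definition}

\begin{theorem}[Quarter bound]\label{thm:quarter}
Let $c$ be admissible and let $\pi\in\Pi_M(\mu,\nu)$ be finitely optimal. Then
\[
\pi(c)\le V_-+\tfrac14\,(V_+-V_-).
\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $0\le\theta<1/4$. There exist compactly supported marginals $\mu\le_c\nu$ with piecewise constant densities, a lower semicontinuous cost $c$ with three values, and a coupling $\pi\in\Pi_M(\mu,\nu)$ with finitely optimal support, such that
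\[
\pi(c)>V_-+\theta\,(V_+-V_-).
\]
\end{theorem}

In particular, finite optimality does not imply optimality on the line, even for bounded lower semicontinuous costs. To our knowledge this too is new. It is consistent with the monotonicity principle of Beiglb\"ock, Nutz and Touzi \cite[Corollary 7.8]{BNT} for Borel costs, which concerns one particular set $\Gamma$, obtained from a measurable dual optimiser.

Two counterexamples in neighbouring settings should be mentioned. Petrache \cite{Pe} found a cyclically monotone plan with three marginals on a countable space which is not optimal. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} recently showed that in dimension $d\ge2$ martingale cyclical monotonicity does not imply optimality in the martingale Benamou--Brenier problem. Their examples use a non-integrable convex function whose Jensen gap depends on the coupling, which is impossible on the line. In our example all potentials are bounded on the supports of the marginals, and only their measurability fails.

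\subsection{Monotonicity principle}

The proof of Theorem \ref{thm:quarter} also identifies situations in which nothing is lost. Let $u_\eta(z)=\int|y-z|\,\eta(dy)$ denote the potential function of a measure $\eta$.

\begin{theorem}[Sufficiency]\label{thm:suff}
Let $c$ be admissible and let $\pi\in\Pi_M(\mu,\nu)$ be finitely optimal. Then $\pi$ is optimal under each of the following conditions:
\begin{enumerate}[(A)]
\item $y\mapsto c(x,y)$ is upper semicontinuous for every $x$;
\item $x\mapsto c(x,y)$ is upper semicontinuous for every $y$;
\item for $\mu$-almost every $x\in\{u_\mu<u_\nu\}$, the measures $\pi_x$ and $\nu$ are not mutually singular.
\end{enumerate}
\end{theorem}

Case (A) contains the sufficiency results of both \cite{Gr} and \cite[Corollary 3.4]{BJMP}.\footnote{In \cite{Gr}, upper semicontinuity is assumed in the abstract and used in the proof, but it is not repeated in the statement of Theorem 1.3 there. Our Theorem \ref{thm:sharp} shows that it cannot be omitted.} Case (C) asks for no regularity of the cost. By Theorem \ref{thm:sharp}, upper semicontinuity cannot be replaced by lower semicontinuity, even jointly in both variables.

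\subsection{Marginals for which finite optimality is always sufficient}

The failure of sufficiency is not tied to specially chosen marginals. Let $(\mu_k,\nu_k)_{k\ge1}$ be the irreducible components of $(\mu,\nu)$, recalled in Section \ref{sec:known}, and write $\eta^d$ for the diffuse (atomless) part of a measure $\eta$.

\begin{theorem}[Characterisation of the marginals]\label{thm:marg}
For $\mu\le_c\nu$ the following are equivalent:
\begin{enumerate}[(i)]
\item for every admissible cost, every finitely optimal $\pi\in\Pi_M(\mu,\nu)$ is optimal;
\item $\mu_k^d(\conv\supp\nu_k^d)=0$ for every $k\ge1$.
\end{enumerate}
If (ii) fails, then (i) fails for a Borel cost satisfying $|c(x,y)|\le C(1+|y|)$.
\end{theorem}

Thus (i) holds when one of the marginals is purely atomic, and it fails for every pair of distinct atomless marginals, for instance two Gaussian or two lognormal laws.

\subsection{Organization of the paper}

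Section \ref{sec:notation} recalls the known results that we use, introduces potentials and their measurable envelopes, and states a more precise form of the quarter bound. The proofs occupy Section \ref{sec:proofs}. Subsection \ref{sec:prpot} constructs the potentials, Subsection \ref{sec:prquarter} proves Theorems \ref{thm:quarter} and \ref{thm:suff}, and Subsections \ref{sec:prsharp} and \ref{sec:prmarg} prove Theorems \ref{thm:sharp} and \ref{thm:marg}. Appendix \ref{sec:app} contains the auxiliary lemmas.

\section{Notation and comprehensive result}\label{sec:notation}

\subsection{Irreducible marginals and approximation}\label{sec:known}

We use four known facts. The notation extends in the obvious way to finite measures of equal mass.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Decomposition} (\cite{BJ}, see \cite[Propositions 2.1 and 2.3]{BNT}). For measures of equal mass, the conditions $\mu\le_c\nu$, $u_\mu\le u_\nu$ and $\Pi_M(\mu,\nu)\ne\emptyset$ are equivalent. Let $I_k$, $k\ge1$, be the connected components of the open set $\{u_\mu<u_\nu\}$. Put $\mu_k=\mu|_{I_k}$ and $\mu_0=\mu-\sum_{k\ge1}\mu_k$. There is a unique decomposition $\nu=\mu_0+\sum_{k\ge1}\nu_k$ with $\mu_k\le_c\nu_k$. It satisfies $\{u_{\mu_k}<u_{\nu_k}\}=I_k$, and $\nu_k$ is concentrated on the union $J_k$ of $I_k$ with those of its endpoints that are atoms of $\nu_k$. The elements of $\Pi_M(\mu,\nu)$ are exactly the sums of the identity coupling of $\mu_0$ and of one element of each $\Pi_M(\mu_k,\nu_k)$, $k\ge1$. If $\mu=\mu_1$, the pair is called \emph{irreducible} with domain $(I,J)=(I_1,J_1)$.

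\item\label{F2} \emph{Jensen gaps} (\cite[Lemma 4.1]{BNT}). If $(\mu,\nu)$ is irreducible and $\chi\colon J\to\R$ is convex, then $\int(\rho_x(\chi)-\chi(x))\,\mu(dx)\in[0,\infty]$ does not depend on $\rho\in\Pi_M(\mu,\nu)$.

\item\label{F3} \emph{Approximation} (\cite{BJMPa}, see \cite[Theorem 2.6]{BJMP}). If $\mu^n\le_c\nu^n$ converge to $\mu,\nu$ in the Wasserstein distance $\mathcal W_1$, then each element of $\Pi_M(\mu,\nu)$ is a weak limit of couplings $\sigma^n\in\Pi_M(\mu^n,\nu^n)$.

\item\label{F4} \emph{Stable convergence} (see \cite[Lemmas A.10 and A.11]{BJMP}). Let $\rho^n\to\rho$ weakly in $\Pi(\mu,\nu)$. If $f\colon\R^2\to[0,\infty)$ is Borel and lower semicontinuous in its second variable, then $\liminf_n\rho^n(f)\ge\rho(f)$. As both marginals are fixed, the same holds with the variables exchanged.
\end{enumerate}

\subsection{Potentials and measurable envelopes}

We identify the space of affine functions $\R\to\R$ with $\R^2$. The first step is to associate potentials with a finitely optimal coupling. The construction follows the appendix of \cite{BJ}, where the cost is continuous, and integrability is handled by subtracting a convex function as in \cite{BJ,BNT,Gr}. For a Borel cost the potentials can be dominated by measurable functions, but in general they cannot be chosen measurable.

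\begin{proposition}\label{prop:pot}
Let $(\mu,\nu)$ be irreducible with domain $(I,J)$, let $c$ be admissible and let $\pi\in\Pi_M(\mu,\nu)$ be finitely optimal. There are Borel sets $X\subset I$, $Y\subset J$ and $\Gamma\subset X\times Y$ with $\pi(\Gamma)=1$, a Borel function $\tilde c\colon X\times Y\to\R$, affine functions $(\ell_x)_{x\in X}$ and a function $\psi\colon Y\to\R$ such that:
\begin{enumerate}[(a)]
\item $\tilde c$ is integrable for every $\rho\in\Pi_M(\mu,\nu)$, and $\rho(\tilde c)-\rho(c)$ does not depend on $\rho$;
\item $\ell_x(y)+\psi(y)\le\tilde c(x,y)$ on $X\times Y$, with equality on $\Gamma$;
\item the norm of $\ell_x\in\R^2$ is bounded by a finite Borel function of $x$, and $|\psi|$ is bounded by a finite Borel function in $L^1(\nu)$.
\end{enumerate}
\end{proposition}

We shall replace each potential by the smallest measurable compact-valued map that contains it.

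\begin{lemma}[Measurable envelope]\label{lem:env}
Let $\eta$ be a probability measure on a Borel set $Z\subset\R$. Let $f\colon Z\to\R^d$ be any map with $|f|\le R$ for a finite Borel function $R$. There is a Borel set $K\subset Z\times\R^d$ with compact sections $K_z\ni f(z)$ which has the following property. If $G\subset Z\times\R^d$ is Borel with closed sections and $f(z)\in G_z$ for $\eta$-almost every $z$, then $K_z\subset G_z$ for $\eta$-almost every $z$.
\end{lemma}

\subsection{The optimality gap}

Let $\Piac(\mu,\nu)$ be the set of martingale couplings that are absolutely continuous with respect to the product $\mu\otimes\nu$.

\begin{lemma}\label{lem:dense}
If $(\mu,\nu)$ is irreducible, then $\Piac(\mu,\nu)$ is weakly dense in $\Pi_M(\mu,\nu)$.
\end{lemma}

Lemmas \ref{lem:env} and \ref{lem:dense} are proved in the appendix. The precise form of our main result says that the optimality gap of $\pi$ is at most one third of the increase in cost caused by an arbitrarily slight smoothing of $\pi$.

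\begin{theorem}\label{thm:gap}
Let $(\mu,\nu)$ be irreducible, let $c$ be admissible and let $\pi\in\Pi_M(\mu,\nu)$ be finitely optimal.
\begin{enumerate}[(a)]
\item We have $\pi(c)\le\rho(c)$ for every $\rho\in\Piac(\mu,\nu)$.
\item For every sequence $(\rho^n)$ in $\Piac(\mu,\nu)$ converging weakly to $\pi$,
\begin{equation}\label{eq:gap}
\pi(c)-V_-\le\frac13\Big(\liminf_{n\to\infty}\rho^n(c)-\pi(c)\Big).
\end{equation}
\item If, for $\mu$-almost every $x$, the measures $\pi_x$ and $\nu$ are not mutually singular, then $\pi$ is optimal.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the existence of potentials}\label{sec:prpot}

\begin{proof}[Proof of Proposition \ref{prop:pot}]
Let $\Gamma^0$ be a finitely optimal set carrying $\pi$. We may intersect $\Gamma^0$ with $\{a<\infty\}\times\{b<\infty\}$ and set $c=0$ outside this product. Hence we may take $a,b$ in \eqref{eq:adm} to be finite. Subtracting $a(x)+b(y)$ from $c$ preserves finite optimality and shifts the cost of all couplings by the same constant. We therefore assume that $c\le0$.

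Put $e(x)=\int|c(x,y)|\,\pi_x(dy)$, so that $e\in L^1(\mu)$. Let $X$ be the Borel set of all $x\in I$ such that $\pi_x(\Gamma^0_x\cap J)=1$, $\bary(\pi_x)=x$ and $e(x)<\infty$. Let $\Gamma^1=\Gamma^0\cap(X\times J)$, and let $Y^1$ be its projection on the second coordinate. Then $\pi(\Gamma^1)=1$. For $x\in X$, the section $\Gamma^1_x$ either equals $\{x\}$ or has at least two points.

Call $[y_-,y_+]$ a \emph{span} of $x$ if $y_-<y_+$ both belong to $\Gamma^1_x$. Every $z\in I$ is interior to some span. Otherwise each $\pi_x$, $x\in X$, would be concentrated on $(-\infty,z]$ or on $[z,\infty)$, which gives $u_\mu(z)=u_\nu(z)$. Every $z\in J\setminus I$ belongs to some span too: it is an atom of $\nu$, so it lies in some $\Gamma^1_x$, and $x\ne z$.

\emph{Step 1: finite subsets.} Let $F\subset\Gamma^1$ be finite and nonempty, with projections $X_F$ and $Y_F$. The uniform distribution on $F$ minimises the cost among its competitors, and this is a finite linear program on $X_F\times Y_F$. Duality and complementary slackness give affine functions $\ell^F_x$, $x\in X_F$, and a function $\psi^F$ on $Y_F$ with
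\[
\ell^F_x(y)+\psi^F(y)\le c(x,y)\ \text{ on }X_F\times Y_F,\qquad\text{with equality on }F.
\]
Let $\chi^F=\max_{x\in X_F}\ell^F_x$, and fix $z_0\in I$. By subtracting one affine function from all $\ell_x^F$ and adding it to $\psi^F$, we arrange that $\chi^F\ge0=\chi^F(z_0)$. Since $c\le0$, we have $\psi^F\le-\chi^F$ on $Y_F$. Therefore
\begin{equation}\label{eq:close}
0\le\chi^F(y)-\ell^F_x(y)\le|c(x,y)|,\qquad(x,y)\in F.
\end{equation}

\emph{Step 2: bounds.} We say that a quantity depending on $F$ is eventually bounded if it is bounded over all $F$ containing some fixed finite set. Let $[y_-,y_+]$ be a span of $x$, and let $C=\max|c(x,y_\pm)|$. If $F$ contains $(x,y_\pm)$, then \eqref{eq:close} and convexity give
\[
0\le\chi^F\le\ell^F_x+C\le\chi^F+C\quad\text{on }[y_-,y_+].
\]
A nonnegative affine function on an interval is controlled by its value at any interior point. So if $\chi^F$ is eventually bounded at one interior point of the span, then $\ell^F_x$ and $\chi^F$ are eventually bounded on the whole span.

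It follows that the set of $z\in I$ at which $\chi^F(z)$ is eventually bounded is open and closed in $I$. It contains $z_0$, so it equals $I$. Hence $\chi^F(z)$ is eventually bounded for every $z\in J$, and $\ell^F_x\in\R^2$ is eventually bounded whenever $x$ has a span. The latter also holds when $\Gamma^1_x=\{x\}$. Indeed, then $\ell^F_x(x)\ge-|c(x,x)|$, while $\ell^F_x\le\chi^F$ at $x$ and at points of $I$ on both sides of $x$. Finally, the equality on $F$ shows that $\psi^F(y)$ is eventually bounded for every $y\in Y^1$.

\emph{Step 3: limit.} Choose an ultrafilter on the nonempty finite subsets of $\Gamma^1$ that contains all the sets $\{F:F\supset F_0\}$. Taking limits along it, we obtain affine functions $\ell^\infty_x$, $x\in X$, a function $\psi^\infty\colon Y^1\to\R$ and a convex function $\chi\colon J\to[0,\infty)$. They satisfy $\ell^\infty_x(y)+\psi^\infty(y)\le c(x,y)$ on $X\times Y^1$, with equality on $\Gamma^1$, as well as
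\[
\ell^\infty_x\le\chi\ \text{ on }J,\qquad\psi^\infty\le-\chi\ \text{ on }Y^1.
\]
In particular $\chi(y)-\ell^\infty_x(y)\le|c(x,y)|$ on $\Gamma^1$. Integration against $\pi_x$ and Jensen's inequality yield
\begin{equation}\label{eq:jensen}
\ell^\infty_x(x)\le\chi(x)\le\pi_x(\chi)\le\ell^\infty_x(x)+e(x),\qquad x\in X.
\end{equation}

\emph{Step 4: normalisation.} Let $t_x(y)=\chi(x)+\chi'_+(x)(y-x)$ and $D(x,y)=\chi(y)-t_x(y)\ge0$. By \eqref{eq:jensen} and \ref{F2}, $\rho(D)$ is finite and independent of $\rho\in\Pi_M(\mu,\nu)$. We set
\[
\tilde c=c+D,\qquad\ell_x=\ell^\infty_x-t_x,\qquad\psi=\psi^\infty+\chi.
\]
Put $e'(y)=\int|c(x,y)|\,\pi^y(dx)$, so that $e'\in L^1(\nu)$. Let $Y\subset Y^1$ be the Borel set of those $y$ for which $\pi^y(\{x:(x,y)\in\Gamma^1\})=1$ and $e'(y)<\infty$. With $\Gamma=\Gamma^1\cap(X\times Y)$, properties (a) and (b) hold.

On $\Gamma^1$ we have $0\ge\psi(y)=c(x,y)+\chi(y)-\ell_x^\infty(y)\ge c(x,y)$. Hence $|\psi|\le e'$ on $Y$. Moreover $-e(x)\le\ell_x(x)\le0$ by \eqref{eq:jensen}, and $\ell_x\le D(x,\cdot)$ on $J$. Choose a Borel function $r>0$ with $x\pm r(x)\in I$. The absolute value of the slope of $\ell_x$ is then at most
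\[
\big(e(x)+D(x,x-r(x))+D(x,x+r(x))\big)/r(x).
\]
This proves (c).
\end{proof}

\subsection{Proof of the quarter bound and of the monotonicity principle}\label{sec:prquarter}

We work in the setting of Proposition \ref{prop:pot}. Let $(K_x)_{x\in X}$ be the envelope of $x\mapsto\ell_x$ with respect to $\mu$, and put
\[
M(x,y)=\max_{\ell\in K_x}\ell(y),\qquad m(x,y)=\min_{\ell\in K_x}\ell(y),\qquad x\in X,\ y\in\R.
\]
Let $\psi^+(y)$ and $\psi^-(y)$ be the largest and the smallest element of the envelope of $\psi$ with respect to $\nu$. These four functions are Borel, because Borel sets with $\sigma$-compact sections have Borel projections \cite[Theorem 18.18]{Ke}. The function $M(x,\cdot)$ is convex, $m(x,\cdot)$ is concave, and both are Lipschitz. Moreover
\[
m(x,y)\le\ell_x(y)\le M(x,y),\qquad\psi^-\le\psi\le\psi^+,\qquad\psi^\pm\in L^1(\nu).
\]
We regard $\psi^\pm$ also as functions of $(x,y)$. The next lemma shows that a general coupling lets us pass to the upper envelope in one potential at a time, while the product measure lets us do so in both.

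\begin{lemma}\label{lem:ineq}
For every $\rho\in\Pi(\mu,\nu)$,
\begin{align}
M+\psi^-\le\tilde c\quad\text{and}\quad m+\psi^+&\le\tilde c&&\rho\text{-a.e.},\label{eq:any}\\
M+\psi^-=\tilde c\quad\text{and}\quad m+\psi^+&=\tilde c&&\pi\text{-a.e.},\label{eq:onpi}\\
M+\psi^+&\le\tilde c&&\mu\otimes\nu\text{-a.e.}\label{eq:prod}
\end{align}
\end{lemma}

\begin{proof}
Let $h\colon X\times Y\to\R$ be Borel. We claim the following transfer rule: if for $\mu$-almost every $x$ the inequality $\ell_x\le h(x,\cdot)$ holds $\rho_x$-a.e., then $M\le h$ holds $\rho$-a.e. Indeed, the set
\[
G=\big\{(x,\ell)\in X\times\R^2:\rho_x(\{y\in Y:\ell(y)>h(x,y)\})=0\big\}
\]
is Borel with closed sections. By Lemma \ref{lem:env}, $K_x\subset G_x$ for almost every $x$. The claim follows, since $M(x,\cdot)$ is the supremum of a countable dense subset of $K_x$. In the same way, lower bounds pass from $\ell_x$ to $m$. Using $\rho^y$ in place of $\rho_x$, upper and lower bounds pass from $\psi$ to $\psi^+$ and $\psi^-$, respectively.

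On $X\times Y$ we have $\ell_x(y)\le\tilde c(x,y)-\psi^-(y)$ and $\psi(y)\le\tilde c(x,y)-m(x,y)$. The transfer rules give \eqref{eq:any}. On $\Gamma$ we have $\psi(y)\ge\tilde c(x,y)-M(x,y)$ and $\ell_x(y)\ge\tilde c(x,y)-\psi^+(y)$. The transfer rules for $\pi$ give the reverse inequalities $\pi$-a.e., hence \eqref{eq:onpi}.

Finally, fix $x\in X$. Then $\tilde c(x,\cdot)-\ell_x$ is a Borel function that dominates $\psi$. By Lemma \ref{lem:env} it dominates $\psi^+$ $\nu$-a.e. Thus, for every $x\in X$, we have $\ell_x\le\tilde c(x,\cdot)-\psi^+$ $\nu$-a.e. The transfer rule for $\mu\otimes\nu$ gives \eqref{eq:prod}.
\end{proof}

The numerical constant comes from the classical bound of Minkowski and Radon on the asymmetry of a planar convex set, see \cite{Gru}. We include the usual proof by Helly's theorem.

\begin{lemma}\label{lem:mink}
For each $x\in X$ there is an affine function $k$ such that
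\[
2m(x,\cdot)+M(x,\cdot)\le3k\le m(x,\cdot)+2M(x,\cdot).
\]
\end{lemma}

\begin{proof}
Consider the compact convex sets $\frac13\ell+\frac23\conv K_x\subset\R^2$, for $\ell\in K_x$. The three sets indexed by $\ell,\ell',\ell''$ all contain $(\ell+\ell'+\ell'')/3$. By Helly's theorem, the whole family has a common point $k$. For a given $y$, choosing $\ell$ with $\ell(y)=M(x,y)$ gives the first inequality, and choosing $\ell$ with $\ell(y)=m(x,y)$ gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By Proposition \ref{prop:pot}(a), we may replace $c$ by $\tilde c$ whenever we compare the costs of two martingale couplings.

(a) By \eqref{eq:onpi}, $M$ and $m$ belong to $L^1(\pi)$. Let $\varphi(x)=M(x,x)$. Jensen's inequality gives
\[
\int m(x,y)\,\pi_x(dy)\le m(x,x)\le\varphi(x)\le\int M(x,y)\,\pi_x(dy).
\]
Hence $\varphi\in L^1(\mu)$ and $\pi(m)\le\mu(\varphi)$. Let $s(x)$ be the right derivative of $M(x,\cdot)$ at $x$. Define
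\[
N(x,y)=M(x,y)-\varphi(x)-s(x)(y-x)
\]
for $x\in X$, and $N=0$ for $x\notin X$. This function is Borel, nonnegative and continuous in $y$. If $\rho\in\Piac(\mu,\nu)$, then \eqref{eq:prod} holds $\rho$-a.e. Integrating it first against $\rho_x$ and then against $\mu$, we get
\begin{equation}\label{eq:ac}
\rho(\tilde c)\ge\rho(N)+\mu(\varphi)+\nu(\psi^+).
\end{equation}
The right-hand side is at least $\pi(m)+\nu(\psi^+)=\pi(\tilde c)$, which proves (a).

(b) Let $\Omega=\nu(\psi^+-\psi^-)$. From \eqref{eq:ac}, \ref{F4} and \eqref{eq:onpi} we obtain
\begin{equation}\label{eq:up}
\liminf_n\rho^n(\tilde c)\ge\pi(N)+\mu(\varphi)+\nu(\psi^+)=\pi(M)+\nu(\psi^+)=\pi(\tilde c)+\Omega.
\end{equation}
Now let $\rho\in\Pi_M(\mu,\nu)$ be arbitrary. For almost every $x$, the affine function of Lemma \ref{lem:mink} has the same integral against $\pi_x$ and $\rho_x$. With \eqref{eq:onpi} and \eqref{eq:any}, this gives
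\[
\int(3\tilde c-2\psi^+-\psi^-)\,d\pi_x=\int(2m+M)\,d\pi_x\le\int(m+2M)\,d\rho_x\le\int(3\tilde c-\psi^+-2\psi^-)\,d\rho_x.
\]
Integrating the outer terms against $\mu$ yields $3\pi(\tilde c)-3\rho(\tilde c)\le\Omega$. Together with \eqref{eq:up}, this is \eqref{eq:gap}.

(c) For almost every $x$, inequality \eqref{eq:prod} holds for $\nu$-almost every $y$, and \eqref{eq:onpi} holds for $\pi_x$-almost every $y$. As these two measures are not mutually singular, both hold at some point $y$, and there $M(x,y)=m(x,y)$. So $K_x$ lies on a line of $\R^2$, and $\conv K_x$ is a possibly degenerate segment $[\ell',\ell'']$. Hence $(M+m)(x,\cdot)=\ell'+\ell''$ is affine. For every $\rho\in\Pi_M(\mu,\nu)$ and almost every $x$, it follows that
\[
\int(2\tilde c-\psi^+-\psi^-)\,d\pi_x=\int(M+m)\,d\pi_x=\int(M+m)\,d\rho_x\le\int(2\tilde c-\psi^+-\psi^-)\,d\rho_x.
\]
Integration against $\mu$ gives $\pi(\tilde c)\le\rho(\tilde c)$.
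\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:quarter} and \ref{thm:suff}]
By \ref{F1}, each of $\pi(c)$, $V_-$ and $V_+$ is the sum of $\int c(x,x)\,\mu_0(dx)$ and of the corresponding quantities for the components. The series converge absolutely by \eqref{eq:adm}. After normalisation, the components of $\pi$ are finitely optimal. Condition (C) passes to them, because $\pi_x(J_k)=1$ for $\mu_k$-almost every $x$, and $\nu$ and $\nu_k$ are equivalent on $J_k$. We may therefore assume that $(\mu,\nu)$ is irreducible. Case (C) is then Theorem \ref{thm:gap}(c).

By Lemma \ref{lem:dense}, there are $\rho^n\in\Piac(\mu,\nu)$ converging weakly to $\pi$. Since $\rho^n(c)\le V_+$, inequality \eqref{eq:gap} gives $4\pi(c)\le3V_-+V_+$. This is Theorem \ref{thm:quarter}.

Under (A) or (B), we apply \ref{F4} to $L-\min(c,L)$, where $L>0$. In view of \eqref{eq:adm}, we find
\[
\limsup_n\rho^n(c)\le\pi(\min(c,L))+\mu\big((a-L/2)^+\big)+\nu\big((b-L/2)^+\big).
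\]
Letting $L\to\infty$ gives $\limsup_n\rho^n(c)\le\pi(c)$. By \eqref{eq:gap}, $\pi$ is optimal.
\end{proof}

\subsection{Proof of sharpness}\label{sec:prsharp}

To verify finite optimality we use the following observation. Suppose that affine functions $\ell_x$ and a real function $\psi$ satisfy
\begin{equation}\label{eq:cert}
\ell_x(y)+\psi(y)\le c(x,y)\ \text{ on a product set containing }\Gamma,\qquad\text{with equality on }\Gamma.
\end{equation}
Then the Borel set $\Gamma$ is finitely optimal. Indeed, a finitely supported measure on $\Gamma$ and each of its competitors live on that product set, and they give the same integral to $\ell_x(y)+\psi(y)$. Only finite sums occur, so no measurability of the potentials is needed.

Our potentials come from the next lemma. It is a variant of the paradoxical decompositions of Hausdorff, Banach and Tarski, see \cite{TW}. In a similar spirit, Simon and Tomkowicz \cite{ST} used non-amenability to separate measurable from non-measurable equilibria in games.

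\begin{lemma}\label{lem:tree}
Let $A,B\subset\R$ be disjoint Borel sets carrying atomless probability measures $\alpha,\beta$. There are Borel bijections $g_1,g_2,g_3\colon A\to B$ that map $\alpha$ to $\beta$, and functions $\zeta_1,\zeta_2,\zeta_3\colon A\cup B\to\{0,1\}$, such that
\begin{equation}\label{eq:paradox}
\zeta_j\circ g_j=\zeta_j\ \text{ on }A\quad(j=1,2,3),\qquad\zeta_1+\zeta_2+\zeta_3=\begin{cases}1&\text{on }A,\\2&\text{on }B.\end{cases}
\end{equation}
\end{lemma}

The $\zeta_j$ cannot all be measurable, since integrating \eqref{eq:paradox} would give $1=2$. They will enter the potentials only. The costs and couplings will be Borel.

\begin{proof}
The free group $\mathbb F$ on two generators $s,t$ acts by shifts on $\{0,1\}^{\mathbb F}$ and preserves the uniform product measure. The set $W$ of points with trivial stabiliser is Borel, invariant and of full measure. By the isomorphism theorem \cite[Theorem 17.41]{Ke}, we may identify each of $(A,\alpha)$ and $(B,\beta)$ with a copy of $W$. Let $g_1,g_2,g_3$ act as the identity, $s$ and $t$.

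Consider the bipartite graph on $A\cup B$ with an edge of type $j$ between $x$ and $g_j(x)$, for each $x\in A$. A cycle or a double edge would give a fixed point of a word $g_{j_{2n}}^{-1}g_{j_{2n-1}}\cdots g_{j_2}^{-1}g_{j_1}$, $n\ge1$, in which consecutive indices differ. Deleting the letters $g_1^{\pm1}$ leaves a nonempty reduced word in $s,t$, because the two neighbours of a deleted letter have the same exponent. Such a word has no fixed point in $W$. So every component of the graph is a $3$-regular tree.

We label the edges with $0$ and $1$ so that the labels add up to $1$ at each vertex of $A$ and to $2$ at each vertex of $B$. At either kind of vertex, any label on one edge can be completed to a valid triple. Hence we can choose a root in each tree and label the edges outwards from it. Let $\zeta_j(x)$ be the label of the edge of type $j$ at $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
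Let $0<\eps<1/36$. Let $\alpha$ and $\beta$ be the uniform laws on $A=[0,\eps/3]$ and $B=[2\eps/3,\eps]$, and take $g_j,\zeta_j$ from Lemma \ref{lem:tree}. Put $\mu=(\alpha+\beta)/2$. We define two measures $\pi$ and $\kappa$ with first marginal $\mu$ by
\begin{align*}
\pi_x&=\tfrac12(\delta_{x-1}+\delta_{x+1}),&\kappa_x&=\delta_{g_2(x)},&&x\in A,\\
\pi_x&=\delta_x,&\kappa_x&=\tfrac12\big(\delta_{g_1^{-1}(x)-1}+\delta_{g_3^{-1}(x)+1}\big),&&x\in B.
\end{align*}
They have the same second marginal $\nu$, which spreads the masses $\frac14,\frac12,\frac14$ uniformly over $A-1$, $B$ and $A+1$. The coupling $\pi$ is a martingale coupling. Its support $\Gamma$ is the union of
\[
\Gamma_A=\{(x,x\pm1):x\in A\}\quad\text{and}\quad\Gamma_B=\{(x,x):x\in B\}.
\]
Let $E$ be the union of the three graphs that appear in the definition of $\kappa$. It is disjoint from $\Gamma$. Choose a compact set $E'\subset E$ with $\kappa(E')\ge1-\eps$, and define
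\[
c=\begin{cases}0&\text{on }\Gamma_A\cup E',\\1-2\eps&\text{on }\Gamma_B,\\2+\eps&\text{elsewhere.}\end{cases}
\]
The sublevel sets of $c$ are closed, so $c$ is lower semicontinuous.

\emph{Finite optimality.} For $x\in A\cup B$, let $\lambda_x$ be the affine function with $\lambda_x(-1)=2\zeta_1(x)$ and $\lambda_x(1)=2\zeta_3(x)$. It is $1$-Lipschitz and at most $2$ on $[-1,1]$. By \eqref{eq:paradox}, $\lambda_x(0)$ equals $1-\zeta_2(x)$ for $x\in A$ and $2-\zeta_2(x)$ for $x\in B$. Set
\[
\ell_x(y)=\lambda_x(y-x)-\eps\mathbf 1_B(x),\qquad
\psi(y)=\begin{cases}-2\zeta_1(y+1),&y\in A-1,\\ \zeta_2(y)-1-\eps,&y\in B,\\-2\zeta_3(y-1),&y\in A+1.\end{cases}
\]
We check \eqref{eq:cert} on $\supp\mu\times\supp\nu$, writing $\xi(x,y)=\ell_x(y)+\psi(y)$.
\begin{itemize}
\item On $\Gamma_A$ we have $\xi=0$. On $\Gamma_B$ we have $\xi=(2-\zeta_2(x)-\eps)+(\zeta_2(x)-1-\eps)=1-2\eps$.
\item If $x\in A$ and $y=g_2(x)$, then $|y-x|\le\eps$ and $\zeta_2(y)=\zeta_2(x)$. So $\xi\le(1-\zeta_2(x)+\eps)+(\zeta_2(x)-1-\eps)=0$.
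\item If $x\in B$ and $y=g_1^{-1}(x)-1$, then $|y-x+1|\le\eps$ and $\psi(y)=-2\zeta_1(x)$. So $\xi\le2\zeta_1(x)+\eps-\eps-2\zeta_1(x)=0$. The case $y=g_3^{-1}(x)+1$ is symmetric.
\item In all cases $|y-x|\le1+\eps$ and $\psi\le0$, so $\xi\le2+\eps$.
\end{itemize}
Hence $\Gamma$ is finitely optimal.

\emph{The three values.} Clearly $\pi(c)=\frac12-\eps$ and $V_+\le2+\eps$. The coupling $\kappa$ satisfies $|\bary(\kappa_x)-x|\le\eps$. The measure $\nu$ lives on an interval of length $3$, and its variance is at least $\int(y-x)^2\,d\pi=\frac12$. Lemma \ref{lem:repair} below, applied with $\delta=36\eps$, gives $\rho\in\Pi_M(\mu,\nu)$ with $\rho\ge(1-36\eps)\kappa$. Then $\rho(E')\ge1-37\eps$, and so $0\le V_-\le111\eps$. Consequently
\[
V_-+\theta(V_+-V_-)\le111\eps+\theta(2+\eps).
\]
As $2\theta<\frac12$, the right-hand side is smaller than $\pi(c)=\frac12-\eps$ when $\eps$ is small.
\end{proof}

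\begin{remark}
In this example the weak cost $C(x,p)=\int c(x,y)\,p(dy)$ is bounded, lower semicontinuous and linear in $p$. The same potentials show that $\{(x,\pi_x):x\in A\cup B\}$ is martingale $C$-monotone in the sense of \cite{BP}. So the continuity in $p$ assumed in \cite[Theorem 1.7]{BJMP} cannot be weakened to lower semicontinuity, even for kernels supported on at most two points.
\end{remark}

\subsection{Proof of the characterisation of the marginals}\label{sec:prmarg}

\begin{proof}[Proof of Theorem \ref{thm:marg}]
Assume (ii). We show that every $\pi\in\Pi_M(\mu,\nu)$ satisfies condition (C) of Theorem \ref{thm:suff}. Fix $k\ge1$. For $\mu_k$-almost every $x$, the measure $\pi_x$ has barycentre $x$ and is concentrated on the union of $\supp\nu_k^d$ and the atoms of $\nu_k$. Suppose that such a $\pi_x$ is singular with respect to $\nu$. Then it charges no atom of $\nu_k$, so $x\in\conv\supp\nu^d_k$. Also $x$ is not an atom of $\mu$, since otherwise $\pi_x\ll\nu$. By (ii), these points $x$ form a $\mu_k$-null set. This proves (i).

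Now assume that (ii) fails for some $k$. We shall insert a version of the previous example into a small part of the marginals. The interior of $\conv\supp\nu_k^d$ is contained in $I_k$ and has positive $\mu^d$-measure, so it contains a point $x_0\in\supp\mu^d$. The support of a diffuse measure has no isolated points. We can therefore choose
\[
y_1<x_0<y_2<y_3,\qquad y_1,y_2,y_3\in I_k\cap\supp\nu^d.
\]
Let $p_1\delta_{y_1}+p_3\delta_{y_3}$ and $q_1\delta_{y_1}+q_2\delta_{y_2}$ be the probability measures with barycentre $x_0$ on these pairs of points. The numbers $r_1=p_1-q_1$, $r_2=q_2$ and $r_3=p_3$ are positive, and
\begin{equation}\label{eq:butterfly}
r_1\ell(y_1)+r_3\ell(y_3)=r_2\ell(y_2)\qquad\text{for every affine }\ell.
\end{equation}
Below, $\eps>0$ is small. All constants, including those implicit in $O(\eps)$, depend only on $x_0,y_1,y_2,y_3$.

\emph{Step 1: the coupling.} Choose six disjoint compact intervals in $I_k$ as follows. Two of them have positive $\mu^d$-measure and lie within distance $\eps$ of $x_0$. The other four have positive $\nu^d$-measure and lie within distance $\eps$ of $y_1$, $y_1$, $y_2$ and $y_3$, respectively. We apply Lemma \ref{lem:binomial} below twice to the restrictions of $\mu^d$ and $\nu^d$ to these intervals. For every small $h>0$, we obtain disjoint Borel sets $A,B$ near $x_0$, $Y_1,Y_1'$ near $y_1$, $Y_2$ near $y_2$ and $Y_3$ near $y_3$, with $\mu^d(A)=\mu^d(B)=h$, and Borel bijections
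\[
T_1\colon A\to Y_1,\qquad T_3\colon A\to Y_3,\qquad S_1\colon B\to Y_1',\qquad S_2\colon B\to Y_2.
\]
After removing countably many points from $A$ and $B$ together with their images, none of the six sets contains an atom of $\mu$ or $\nu$. Put $Z=Y_1\cup Y_1'\cup Y_2\cup Y_3$, $\mu'=\mu|_{A\cup B}/(2h)$ and $\nu'=\nu|_Z/(2h)$. By the same lemma, there is $\pi'\in\Pi_M(\mu',\nu')$ concentrated on the union $\Gamma'$ of the graphs of the four maps. The martingale condition shows that the weights of $\pi'_x$ at $T_1(x),T_3(x),S_1(x),S_2(x)$ are $p_1,p_3,q_1,q_2$, respectively, up to $O(\eps)$.

The function $u_{\nu'}-u_{\mu'}$ is bounded by a constant, and it vanishes outside a compact subinterval of $I_k$ that does not depend on $h$. For small $h$ we thus have $2h(u_{\nu'}-u_{\mu'})\le u_\nu-u_\mu$. By \ref{F1}, there is a martingale coupling $\pi''$ of $\mu-2h\mu'$ and $\nu-2h\nu'$. Then $\pi=2h\pi'+\pi''$ belongs to $\Pi_M(\mu,\nu)$ and is concentrated on
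\[
\Gamma=\Gamma'\cup\big((A\cup B)^c\times Z^c\big).
\]

\emph{Step 2: the cost.} Apply Lemma \ref{lem:tree} to $\alpha=\mu|_A/h$ and $\beta=\mu|_B/h$. For $x\in A\cup B$, let $\ell_x$ be the affine function with $r_1\ell_x(y_1)=\zeta_1(x)$ and $r_3\ell_x(y_3)=\zeta_3(x)$. At most four different functions occur. By \eqref{eq:paradox} and \eqref{eq:butterfly}, $r_2\ell_x(y_2)$ equals $1-\zeta_2(x)$ on $A$ and $2-\zeta_2(x)$ on $B$. For each $y\in Z$ there is exactly one $x'$ with $(x',y)\in\Gamma'$, and we set $\psi(y)=-\ell_{x'}(y)$. We also set $\ell_x=0$ for $x\notin A\cup B$, and $\psi=0$ outside $Z$.

The function $\xi(x,y)=\ell_x(y)+\psi(y)$ vanishes on $\Gamma$. Consider the Borel sets
\[
E_A=\{(x,S_2(g_2(x))):x\in A\},\qquad E_B=\{(x,T_j(g_j^{-1}(x))):x\in B,\ j=1,3\},
\]
which are disjoint from each other and from $\Gamma$. By \eqref{eq:paradox},
\begin{align*}
\xi&=\ell_x(y_2)-\ell_{g_2(x)}(y_2)+O(\eps)=-1/r_2+O(\eps)&&\text{on }E_A,\\
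\xi&=\ell_x(y_j)-\ell_{g_j^{-1}(x)}(y_j)+O(\eps)=O(\eps)&&\text{on }E_B.
\end{align*}
Hence, for a large enough constant $C$, the Borel cost
\[
c(x,y)=\begin{cases}0&\text{on }\Gamma,\\-1/r_2+C\eps&\text{on }E_A,\\C\eps&\text{on }E_B,\\C(1+|y|)&\text{elsewhere}\end{cases}
\]
satisfies \eqref{eq:cert} on $\R^2$. So $\pi$ is finitely optimal, and $\pi(c)=\pi''(c)=0$.

\emph{Step 3: a cheaper coupling.} Let $\kappa$ have first marginal $\mu'$ and kernel
\[
\kappa_x=\begin{cases}q_1\delta_{T_1(x)}+r_2\delta_{S_2(g_2(x))},&x\in A,\\
q_1\delta_{S_1(x)}+r_1\delta_{T_1(g_1^{-1}(x))}+r_3\delta_{T_3(g_3^{-1}(x))},&x\in B.\end{cases}
\]
These are probability measures with $\bary(\kappa_x)=x+O(\eps)$, and $\kappa(c)\le-\frac12+C\eps$. As each $g_j$ maps $\alpha$ to $\beta$, the second marginal of $\kappa$ is
\[
\tfrac12\big(p_1(T_1)_*\alpha+p_3(T_3)_*\alpha+q_1(S_1)_*\beta+q_2(S_2)_*\beta\big).
\]
By Step 1, its density with respect to $\nu'$ is $1+O(\eps)$. The variance of $\nu'$ is at least $\int(y-x)^2\,d\pi'$, hence bounded below by a positive constant. On $(A\cup B)\times Z$, the cost is bounded above by a positive constant $C'$.

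Fix $\delta\in(0,1)$ with $\delta C'<(1-\delta)/4$. If $\eps$ was chosen small enough, then $\kappa(c)\le-\frac14$, and Lemma \ref{lem:repair} gives $\rho'\in\Pi_M(\mu',\nu')$ with $\rho'\ge(1-\delta)\kappa$. Thus $\rho'(c)\le-(1-\delta)/4+\delta C'<0$. The coupling $2h\rho'+\pi''\in\Pi_M(\mu,\nu)$ has negative cost, so $\pi$ is not optimal.
\end{proof}

\appendix

\section{Appendix}\label{sec:app}

\subsection{Envelopes and absolutely continuous couplings}

\begin{proof}[Proof of Lemma \ref{lem:env}]
Let $(U_n)$ be a countable base of open sets of $\R^d$. Choose Borel sets $E_n\supset f^{-1}(U_n)$ whose measure equals the outer measure of $f^{-1}(U_n)$. Put
\[
K=\{(z,p):|p|\le R(z)\}\setminus\bigcup_n\big((Z\setminus E_n)\times U_n\big).
\]
This set is Borel, its sections are compact, and $f(z)\in K_z$ for all $z$.

Let $G$ be as in the statement. The set $P_n=\{z:G_z\cap U_n\ne\emptyset\}$ is analytic, hence $\eta$-measurable, and it contains $f^{-1}(U_n)$ up to a null set. By the choice of $E_n$, the set $E_n\setminus P_n$ is null. Let $z$ lie outside all these null sets, and let $p\in K_z$. Whenever $p\in U_n$, we have $z\in E_n$, so $U_n$ meets $G_z$. As $G_z$ is closed, $p\in G_z$.
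\end{proof}

The next proof combines \ref{F3} with the splitting operator of dual quantisation \cite{PW}.

\begin{proof}[Proof of Lemma \ref{lem:dense}]
The function $u_\nu-u_\mu$ is continuous and positive on $I$. For each $n\ge1$ we can therefore divide $I$, by a grid that is locally finite in $I$, into compact intervals $[s,t]$ such that
\[
t-s\le\min\Big(\frac1n,\ \min_{[s,t]}(u_\nu-u_\mu)\Big).
\]
For $x\in[s,t]$, let $P^n_x$ be the law on $\{s,t\}$ with barycentre $x$. Put $\mu^n=\int P^n_x\,\mu(dx)$. The difference $\int|w-z|\,P^n_x(dw)-|x-z|$ vanishes unless $x$ and $z$ are interior to the same interval $[s,t]$, in which case it is at most $t-s$. Hence $u_{\mu^n}\le u_\nu$, that is, $\mu^n\le_c\nu$. Also $\mathcal W_1(\mu^n,\mu)\le1/n$.

Let $\rho\in\Pi_M(\mu,\nu)$. By \ref{F3}, there are $\sigma^n\in\Pi_M(\mu^n,\nu)$ converging weakly to $\rho$. Define
\[
\rho^n(dx,dy)=\mu(dx)\int P^n_x(dw)\,\sigma^n_w(dy).
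\]
Then $\rho^n\in\Pi_M(\mu,\nu)$ and $\mathcal W_1(\rho^n,\sigma^n)\le1/n$, so $\rho^n\to\rho$ weakly. The measure $\mu^n$ is purely atomic, and $\sigma^n_w\le\nu/\mu^n(\{w\})$ at each of its atoms $w$. Thus $\rho^n_x\ll\nu$ for $\mu$-almost every $x$.
\end{proof}

\subsection{Two constructions of martingale couplings}

The first lemma corrects a small error in the barycentres by mixing in a small multiple of another coupling. Corrections of this kind are also used in \cite{BHP,MW}.

\begin{lemma}\label{lem:repair}
Let $\mu,\nu$ be probability measures with the same mean, concentrated on intervals of lengths $\eps$ and $L$, respectively. Suppose that the variance of $\nu$ is at least $v>0$. Let $\kappa$ be a probability measure on $\R^2$ with marginals $\mu$ and $f\nu$, where $|f-1|\le\eps$, and suppose that $|\bary(\kappa_x)-x|\le\eps$ for $\mu$-almost every $x$. If $\delta\in(0,1)$ and
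\[
\eps\le\delta\min\Big(\frac12,\frac v{6L}\Big),
\]
then there is $\rho\in\Pi_M(\mu,\nu)$ with $\rho\ge(1-\delta)\kappa$.
\end{lemma}

\begin{proof}
The measure $\hat\nu=\delta^{-1}(1-(1-\delta)f)\nu$ has mass one and satisfies $\hat\nu\ge(1-\eps/\delta)\nu\ge\nu/2$. Let $\hat y$ be its mean and $\hat v$ its variance, so that $\hat v\ge v/2$. Put
\[
t(x)=\delta^{-1}\big(x-(1-\delta)\bary(\kappa_x)\big).
\]
Then $\mu(t)=\hat y$, and the essential oscillation of $t$ is at most $\eps+2\eps/\delta$. Hence $|t-\hat y|\le3\eps/\delta$ almost everywhere. By the assumption on $\eps$, the measure
\[
\tau_x(dy)=\Big(1+\frac{(t(x)-\hat y)(y-\hat y)}{\hat v}\Big)\hat\nu(dy)
\]
is nonnegative. It has mass one and barycentre $t(x)$, and $\int\tau_x\,\mu(dx)=\hat\nu$. The kernel $\rho_x=(1-\delta)\kappa_x+\delta\tau_x$ therefore defines the required coupling.
\end{proof}

\begin{lemma}\label{lem:binomial}
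Let $\eta_-,\eta,\eta_+$ be nonzero finite atomless measures, concentrated on three disjoint compact intervals ordered from left to right. For every sufficiently small $h>0$, there are Borel subsets $Y_-,A,Y_+$ of these intervals with $\eta(A)=h$, and Borel bijections $T_\pm\colon A\to Y_\pm$, such that the graphs of $T_-$ and $T_+$ carry a martingale coupling of $\eta|_A$ and $\eta_-|_{Y_-}+\eta_+|_{Y_+}$.
\end{lemma}

\begin{proof}
Let $h$ be smaller than the three masses, and let $Q_-,Q,Q_+$ be the quantile functions. They are strictly increasing, since the measures are atomless. For $t\in[0,h]$, the intermediate value theorem and strict monotonicity give unique numbers $s_-(t),s_+(t)\ge0$ such that
\begin{equation}\label{eq:quant}
s_-(t)+s_+(t)=t,\qquad\int_0^{s_-(t)}Q_-+\int_0^{s_+(t)}Q_+=\int_0^tQ.
\end{equation}
Taking increments between two values of $t$, we get $\bar Q_-\Delta s_-+\bar Q_+\Delta s_+=\bar Q\,\Delta t$, where $\bar Q_-,\bar Q,\bar Q_+$ are points of the three intervals. Thus
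\[
\frac{\Delta s_-}{\Delta t}=\frac{\bar Q_+-\bar Q}{\bar Q_+-\bar Q_-}
\]
stays in a compact subset of $(0,1)$. So $s_-$ and $s_+$ are strictly increasing and Lipschitz. Changing variables in \eqref{eq:quant} and differentiating, we find that almost everywhere
\[
s_-'+s_+'=1,\qquad s_-'\,Q_-(s_-)+s_+'\,Q_+(s_+)=Q.
\]
Set $A=Q((0,h))$, $T_\pm(Q(t))=Q_\pm(s_\pm(t))$ and $Y_\pm=T_\pm(A)$. The kernel that sends $Q(t)$ to $T_\pm(Q(t))$ with probability $s'_\pm(t)$ is then a martingale kernel. The image of $dt$ on $(0,h)$ under $Q$ is $\eta|_A$, and the image of $s_\pm'(t)\,dt$ under $Q_\pm\circ s_\pm$ is $\eta_\pm|_{Y_\pm}$. So the marginals are as claimed.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} J.~Backhoff-Veraguas and G.~Pammer. Stability of martingale optimal transport and weak optimal transport. \emph{Ann. Appl. Probab.}, 32, 2022.

\bibitem{BGMS} M.~Beiglb\"ock, M.~Goldstern, G.~Maresch, and W.~Schachermayer. Optimal and better transport plans. \emph{J. Funct. Anal.}, 256(6):1907--1927, 2009.

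\bibitem{BHP} M.~Beiglb\"ock, M.~Hasenbichler, and G.~Pammer. Bass martingales need not stretch. arXiv:2611.06758, 2026.

\bibitem{BJMPa} M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti, and G.~Pammer. Approximation of martingale couplings on the line in the adapted weak topology. \emph{Probab. Theory Related Fields}, 183, 2022. arXiv:2101.02517.

\bibitem{BJMP} M.~Beiglb\"ock, B.~Jourdain, W.~Margheriti, and G.~Pammer. Stability of the weak martingale optimal transport problem. \emph{Ann. Appl. Probab.}, 33, 2023. Numbering as in arXiv:2109.06322.

\bibitem{BJ} M.~Beiglb\"ock and N.~Juillet. On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.}, 44(1):42--106, 2016.

\bibitem{BNT} M.~Beiglb\"ock, M.~Nutz, and N.~Touzi. Complete duality for martingale optimal transport on the line. \emph{Ann. Probab.}, 45, 2017. arXiv:1507.00671.

\bibitem{Gr} C.~Griessler. An extended footnote on finitely minimal martingale measures. arXiv:1606.03106, 2016.

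\bibitem{Gru} B.~Gr\"unbaum. Measures of symmetry for convex sets. In \emph{Convexity}, Proc. Sympos. Pure Math. 7. Amer. Math. Soc., 1963.

\bibitem{Ke} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{MW} F.~Mattesini and J.~Wiesel. On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429, 2026.

\bibitem{PW} G.~Pag\`es and B.~Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization. \emph{SIAM J. Numer. Anal.}, 50, 2012.

\bibitem{Pe} M.~Petrache. Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows. arXiv:1903.09817, 2019.

\bibitem{ST} R.~S. Simon and G.~Tomkowicz. A Bayesian game without $\epsilon$-equilibria. \emph{Israel J. Math.}, 227, 2018.

\bibitem{TW} G.~Tomkowicz and S.~Wagon. \emph{The Banach--Tarski Paradox}. Cambridge University Press, second edition, 2016.

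\end{thebibliography}

\end{document}
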